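\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remarks}{Remarks}[section]
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Short Proof of the Corrected Length--Channel Trade-off for Frame Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sync word of length $N$ starts in a uniformly chosen one of $A$ slots and must be located exactly by a sequential decoder. Sundaram, Jalihal and Ramaiyan let the discrete memoryless channel vary with $A$, with convergent output distributions and with both $N$ and the synchronization threshold $\alpha$ tending to infinity. They stated that the error can be made to vanish if $e^{N\alpha}>A$. We give a short proof under two conditions that their own argument uses: the exponent has a fixed relative margin, and outputs of vanishing probability contribute only $o(\alpha)$ to $\alpha$. Counterexamples show that the statement is false if either condition is omitted. Our word is a run followed by evenly spaced pulses, and our decoder applies one counting test to three blocks. At every premature time one of these blocks is pure noise. The proof therefore needs no shift register sequence, no distance estimate and no method of types.
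\end{abstract}

\section{Introduction}
A receiver that listens to a mostly idle channel has to find the start of a transmission before it can read it. A known sync word is sent for this purpose \cite{Massey}. The longer the idle period, the more chances noise has to imitate the word. For a device that reports rarely, such as a sensor, it is therefore important to know how long or how strong the word must be.

Theorem~1 of Sundaram, Jalihal and Ramaiyan \cite{SJR} says that length and strength can be exchanged. It concerns channels with convergent output distributions, in the regime where the word length $N$ and the synchronization threshold $\alpha$ both grow with the number $A$ of possible starting slots. It asserts vanishing error whenever $e^{N\alpha}>A$.

Read literally, this assertion is false. The proof in \cite{SJR} uses two conditions that are absent from the statement, given as (M) and (R) in Section~\ref{sec:motivation}, and we show that neither can be omitted. We prove the theorem under these two conditions, with the full exponent $\alpha$ and no other restriction on the growth of $N$ or $\alpha$. The proof, in Section~\ref{sec:main}, uses only counting, a union bound and Chebyshev's inequality.

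\subsubsection*{Related Literature}
Chandar, Tchamkerten and Wornell \cite{CTW} determined the threshold of a fixed channel. They mix a maximal-length shift register sequence into an otherwise constant word, so that the word is at linear Hamming distance from its shifts. They then bound false alarms by the method of types on pure noise, and by a separate Chernoff estimate on windows that overlap the word. The argument in \cite{SJR}, and in its precursor \cite{SJRfading}, follows this plan. Exact synchronization together with data transmission over a fixed channel is studied in \cite{Polyanskiy} and \cite{LT}. In \cite{LT}, overlaps are excluded by random codewords and an information density test.

From \cite{CTW} we take the nearly constant word and the rule of stopping at the first acceptable window. From \cite{SJR} we take the idea of comparing only the active positions with the limiting output distribution. Markers made of a run and regularly spaced symbols are classical \cite{Gilbert,Levenshtein,WW}. Short and long tests are combined in \cite{CT,LT} to reduce the sampling rate. Our contribution is to arrange such a marker and three tests so that every false alarm is a false alarm on pure noise. One estimate then serves for all delays.

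\section{System Set-up}
\label{sec:setup}
We use the model of \cite{SJR}. For each $A$ there is a discrete memoryless channel (DMC) $Q_A$ with a finite input alphabet $\mathcal X_A$ and an idle input $x_A(0)$. The finite output alphabet $\Y$ is common to all $A$, as in the proof in \cite{SJR}. Logarithms are natural. The synchronization threshold is
\[
\alpha_A=\max_{x\in\mathcal X_A}D\big(Q_A(\cdot|x)\,\|\,Q_A(\cdot|x_A(0))\big),
\]
where $D$ is relative entropy, and $x_A(1)$ denotes a maximizing input. We usually drop the index $A$. We write $0$ and $1$ for the inputs $x_A(0)$ and $x_A(1)$, and $Q_0$ and $Q_1$ for their output distributions.

A word $s_1,\dots,s_N$ starts at a time $v$ uniform on $\{1,\dots,A\}$. Put $s_i=0$ for $i\notin\{1,\dots,N\}$. Given $v$, the outputs $y_1,\dots,y_{A+N-1}$ are independent, and $y_j$ is the response to the input $s_{j-v+1}$. A decoder $\hat v$ is \emph{sequential} if each event $\{\hat v=t\}$ is determined by $y_1,\dots,y_{t+N-1}$. Its error probability is $\Prob(\hat v\ne v)$.

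The standing assumptions of \cite[Theorem~1]{SJR} are that, as $A\to\infty$,
\begin{equation}
N\to\infty,\quad \alpha\to\infty,\quad Q_1\to Q_1^*,\quad Q_0\to Q_0^*.
\label{eq:standing}
\end{equation}
We also need the quantity
\[
\beta=\beta_A=D(Q_1^*\,\|\,Q_0).
\]
Infinite divergences are allowed, with $e^{-\infty}=0$ and $0^0=1$.

\section{Motivation}
\label{sec:motivation}
We first identify what has to be proved. The argument in \cite{SJR} sets $A=e^{\epsilon_1N(\alpha-\epsilon_2)}$ with fixed $0<\epsilon_1<1$ and $\epsilon_2>0$. Thus it reads $e^{N\alpha}>A$ as holding with a \emph{margin}: for some fixed $\theta\in(0,1)$ and all large $A$,
\begin{equation}
\log A\le\theta N\alpha. \tag{M}
\end{equation}
Its estimate of the false alarm event $E_1$ also takes $D(V\|Q_0)\ge\alpha-\delta$ for distributions $V$ near $Q_1^*$, with $\delta$ independent of $A$. This does not follow from \eqref{eq:standing}. We keep only a weak form of the case $V=Q_1^*$, the \emph{regularity} condition
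\begin{equation}
\beta\ge(1-o(1))\,\alpha. \tag{R}
\end{equation}
When $\alpha=D(Q_1\|Q_0)$ is finite, its terms indexed by the support of $Q_1^*$ add up to $(1+o(1))\beta+o(1)$. So (R) says that the letters whose $Q_1$-probability tends to zero contribute only $o(\alpha)$.

The main difficulty lies in windows that start slightly early. Such a window contains most of the word and looks much like the correct one. Earlier proofs count the differences at each shift and analyse the resulting mixture of signal and noise. We instead fix three sets of active positions such that every early shift leaves one whole set idle.

\section{Asynchronous Frame Detection with Three Tests}
\label{sec:main}
The following is Theorem~1 of \cite{SJR} with the two conditions made explicit.

\begin{theorem}
\label{thm:main}
Let the channels $Q_A$ and lengths $N_A$ be as in Section~\ref{sec:setup} and satisfy \eqref{eq:standing}, {\rm(M)} and {\rm(R)}. Then there are sync words of length $N_A$ and sequential decoders for which $\Prob(\hat v\ne v)\to0$ as $A\to\infty$.
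\end{theorem}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Condition (R) is automatic if no letter has $Q_1^*(y)=Q_0^*(y)=0$. Indeed, in the bound $\alpha\le\sum_yQ_1(y)\log(1/Q_0(y))$, the terms with $Q_1^*(y)=0$ then tend to zero, and the rest add up to $(1+o(1))\beta+O(1)$. This covers the binary model of the Gaussian channel in \cite{SJR}.
\item Our word has $O(\log^2N)$ idle symbols. Those of \cite{SJR,CTW} have a small but fixed fraction of idle symbols.
\item The proof does not use the convergence of $Q_0$. It also allows $\Y$ to vary with $A$, provided $Q_1^*$ has finite support: merging all other letters into one changes neither $\beta$ nor the test below.
\end{enumerate}
\end{remarks}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\textit{Setup:} Fix $\rho<1$ with $\rho^3>\theta$. Put $m=\lceil\log N\rceil$ and $n=N-m(m+1)$. We take $A$ large throughout, so that $n\ge\rho N\ge m$.

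\textit{Codeword:} Send $n$ ones, followed by $m$ copies of the string consisting of $m$ zeros and a one:
\begin{equation}
\mathbf s=1^n\,(0^m1)^m.
\label{eq:word}
\end{equation}
This word equals $1$ on each of the three sets
\begin{align*}
\text{comb}&=\{n+j(m+1):1\le j\le m\},\\
\text{head}&=\{1,\dots,m\},\\
\text{body}&=\{1,\dots,n\}.
\end{align*}

\textit{Decoder:} A block of $k$ outputs \emph{passes} if every letter $y$ occurs in it at least $\rho kQ_1^*(y)$ times. A time $t$ is \emph{accepted} if the block $(y_{t+i-1})_{i\in I}$ passes for each of the three sets $I$. The decoder returns the first accepted time, or $A$ if there is none. This rule is sequential.

\begin{table}[t]
\centering
\caption{Inputs in a window that starts $d$ slots early ($m=2$, $n=6$). The idle set is underlined.}
\label{tab:shifts}
\begin{tabular}{ccl}
$d$ & inputs & idle set\\ \hline
0 & $111111001001$ & none\\
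1 & $01111110\underline{0}10\underline{0}$ & comb\\
2 & $00111111\underline{0}01\underline{0}$ & comb\\
3 & $\underline{00}0111111001$ & head\\
6 & $\underline{000000}111111$ & body
\end{tabular}
\end{table}

\textit{Error event:} Let $\varepsilon_k$ be the probability that $k$ independent $Q_1$ letters fail, and $\varphi_k$ the probability that $k$ independent $Q_0$ letters pass. Condition on $v$. An error requires that $v$ is rejected or that an earlier time is accepted. The first event has probability at most $2\varepsilon_m+\varepsilon_n$.

At an earlier time $t=v-d$, position $i$ of the window has input $s_{i-d}$. There are three cases (see Table~\ref{tab:shifts}).
\begin{itemize}
\item If $1\le d\le m$, the whole comb has input $0$, because each of its ones is preceded by $m$ zeros.
\item If $m<d<n$, the whole head has input $0$, because it lies before the start of the word.
\item If $d\ge n$, the whole body has input $0$, for the same reason.
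\end{itemize}
So $t$ is accepted with probability at most $\varphi_m$ when $d<n$, and at most $\varphi_n$ when $d\ge n$. The union bound gives
\begin{equation}
\Prob(\hat v\ne v)\le2\varepsilon_m+\varepsilon_n+N\varphi_m+A\varphi_n.
\label{eq:bound}
\end{equation}

\textit{Performance Evaluation:} Only a letter with $Q_1^*(y)>0$ can make a block fail. In $k$ independent $Q_1$ letters, its relative frequency has variance at most $1/k$ and mean $Q_1(y)\to Q_1^*(y)>\rho Q_1^*(y)$. Since $m,n\to\infty$, Chebyshev's inequality gives $\varepsilon_m,\varepsilon_n\to0$.

Under $Q_0$, any one passing block of length $k$ has probability at most
\[
\prod_yQ_0(y)^{\rho kQ_1^*(y)}\le e^{-\rho k\beta},
\]
because $\sum_yQ_1^*(y)\log(1/Q_0(y))\ge\beta$. There are at most $|\Y|^k$ such blocks. By (R) and $\alpha\to\infty$, we have $\rho\beta-\log|\Y|\ge\rho^2\alpha$ for large $A$. Hence $\varphi_k\le e^{-\rho^2k\alpha}$ for all $k$. Using $m\ge\log N$, $n\ge\rho N$ and (M), we get
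\begin{align*}
N\varphi_m&\le N^{1-\rho^2\alpha}\to0,\\
A\varphi_n&\le Ae^{-\rho^3N\alpha}\le A^{1-\rho^3/\theta}\to0.
\end{align*}
Every term of \eqref{eq:bound} therefore tends to zero.
\end{IEEEproof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item The derivation of \eqref{eq:bound} did not use the form of the test. The bound holds for any memoryless channel, any $n\ge m\ge1$ with $N=n+m(m+1)$, and any tests on blocks of lengths $m$ and $n$.
\item For a fixed DMC and $0<\gamma<\alpha$, let a block pass if its likelihood ratio of $Q_1$ to $Q_0$ is at least $e^{k\gamma}$. Then $\varphi_k\le e^{-k\gamma}$ by Markov's inequality, and $\varepsilon_k\to0$ by the law of large numbers. With $m=\lceil N^{1/3}\rceil$, \eqref{eq:bound} gives the achievability half of the theorem of \cite{CTW}.
\end{enumerate}
\end{remarks}

\section{Need for the Two Conditions}
\label{sec:need}
This section justifies the hypotheses of Theorem~\ref{thm:main} and plays no part in its proof.

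\subsection{Counterexamples}
We use a standard change of measure, of the kind in \cite{VH}.

\begin{lemma}
\label{lem:converse}
Let the input alphabet be $\{0,1\}$ and let $\alpha<\infty$. Let $\Lambda$ be the product of $Q_1(y_j)/Q_0(y_j)$ over the slots $j$ in which $1$ is sent. For every word, every decoder and every $\lambda>0$,
\[
\Prob(\hat v=v)\le\Prob(\Lambda>\lambda)+\lambda/A.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Prob_t$ be the law of the outputs given $v=t$, and $\Prob_0$ their law when every input is idle. Given $v=t$, the variable $\Lambda$ is the density of $\Prob_t$ with respect to $\Prob_0$. Hence $\Prob_t(\hat v=t,\ \Lambda\le\lambda)\le\lambda\Prob_0(\hat v=t)$. Average over $t$ and use $\sum_t\Prob_0(\hat v=t)\le1$.
\end{IEEEproof}

In both examples the input is binary, $A$ is large, and $N$ is the least odd integer with $N\ge\sqrt{\log A}$. Thus $\log A=(1+o(1))N^2$. Both examples satisfy \eqref{eq:standing} and $e^{N\alpha}>A$, so each refutes the literal statement in \cite{SJR}.

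\begin{example}[(R) holds, (M) fails]
Take
\[
Q_1=(\tfrac12,\tfrac12),\qquad Q_0=(1-q,q),\qquad q=\tfrac14A^{-2/N}.
\]
Then $\beta=\alpha=-\frac12\log(4q(1-q))>(\log A)/N\to\infty$. At most $N$ slots carry a $1$. With probability at least $1/2$, at most $(N-1)/2$ of them produce the second letter. Each of these contributes a factor $1/(2q)$ to $\Lambda$, and the other factors are at most $1$. In that case
\[
\Lambda\le\lambda:=(2q)^{-(N-1)/2}=2^{(N-1)/2}A^{1-1/N}.
\]
Now $\lambda/A=2^{(N-1)/2}e^{-(1+o(1))N}\to0$. By Lemma~\ref{lem:converse}, every word and decoder have error at least $1/2-o(1)$.
\end{example}

\begin{example}[(M) holds, (R) fails]
Take
\begin{align*}
Q_1&=\big(0,\ 1-1/A,\ 1/A\big),\\
Q_0&=\big(1-1/N-e^{-A^2},\ 1/N,\ e^{-A^2}\big).
\end{align*}
The two limits even have disjoint supports. We have $\alpha\ge A-\log2$, so (M) holds for every $\theta\in(0,1)$, whereas $\beta=\log N$. With probability at least $1-N/A$, no slot carrying a $1$ produces the third letter, and then $\Lambda\le N^N$. By Lemma~\ref{lem:converse}, every word and decoder succeed with probability at most $(N+N^N)/A\to0$.
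\end{example}

\subsection{Channels without Regularity}
For binary inputs and finite thresholds, (R) cannot be replaced by any weaker condition that depends only on the sequence of channels and is preserved under passing to subsequences and repeating terms.

\begin{lemma}
Consider binary-input channels on $\Y$, indexed by $j$, with convergent output distributions and finite thresholds $\alpha_j\to\infty$. Suppose that {\rm(R)} fails. Then one can choose channel indices $j(A)\to\infty$ and lengths $N_A$ such that \eqref{eq:standing} and {\rm(M)} hold, but $\limsup_A\Prob(\hat v\ne v)=1$ for all words and decoders.
\end{lemma}
\begin{IEEEproof}
Pass to a subsequence on which $\beta_j\le(1-3c)\alpha_j$, for a fixed $c\in(0,1/3)$. Let $p_j\to0$ be the $Q_1$-probability of the letters outside the support of $Q_1^*$. Choose integers $L_j\to\infty$ with $L_jp_j\to0$, and consider any word of length $L_j$.

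With probability tending to one, uniformly in the word, each letter $y$ occurs at most $(1+c)L_jQ_1^*(y)$ times in the slots carrying a $1$. This follows from Chebyshev's inequality on the support of $Q_1^*$, and from $L_jp_j\to0$ outside it. On this event, for large $j$,
\[
\log\Lambda\le(1+c)L_j(\beta_j+\log|\Y|)\le(1-2c)L_j\alpha_j.
\]
Put $A_j=\lfloor e^{(1-c)L_j\alpha_j}\rfloor$. By Lemma~\ref{lem:converse}, the success probability at $A=A_j$ tends to zero. Thin the sequence so that $A_j$ is strictly increasing, and use channel $j$ and length $L_j$ for $A_{j-1}<A\le A_j$. Then \eqref{eq:standing} holds, and (M) holds with $\theta=1-c$.
\end{IEEEproof}

Particular lengths may still permit synchronization when (M) or (R) fails. If the limits are distinct and the words use only $0$ and $1$, the bound \eqref{eq:bound} covers these cases too, at a small cost in length.

\begin{lemma}
Assume \eqref{eq:standing} and $Q_1^*\ne Q_0^*$. Suppose that some words in $\{0,1\}^N$ and some decoders have error $\eta\to0$. Then words of the form \eqref{eq:word} and length $N+O(\log^2N)$ achieve vanishing error under the three-test decoder with suitable tests.
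\end{lemma}
\begin{IEEEproof}
We first turn the given decoder into a test on $N$ letters. Draw $t$ uniformly from $\{1,\dots,A\}$. For each $i$ with $s_i=1$, place the $i$th letter in slot $t+i-1$. Fill the remaining slots with independent $Q_0$ letters, and pass if the decoder returns $t$. This test fails with probability $\eta$ under $Q_1$ and passes with probability at most $1/A$ under $Q_0$. By Markov's inequality, the random choices can be fixed so that these probabilities are at most $2\eta$ and $2/A$.

For blocks of length $m$, choose $y$ with $Q_1^*(y)>Q_0^*(y)$, and pass if its relative frequency exceeds the midpoint of these values. By Hoeffding's inequality, a relative frequency deviates from its mean by $\delta$ or more in a given direction with probability at most $e^{-2m\delta^2}$. So $\varepsilon_m,\varphi_m\le N^{-2}$ for large $A$, where $m=\lceil C\log N\rceil$ and $C$ is a suitable constant.

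Put $n=N+m$. Let the body pass if its first $N$ letters pass the first test and its last $m$ letters pass the second. Then $\varepsilon_n\le2\eta+\varepsilon_m$ and $\varphi_n\le2\varphi_m/A$. For the word of length $N+m(m+2)$, the bound \eqref{eq:bound} is $2\eta+O(1/N)$.
\end{IEEEproof}

\section{Trade-off for the AWGN Channel}
The application in \cite{SJR} is to additive white Gaussian noise (AWGN), with the output first quantized to two letters. Since \eqref{eq:bound} holds for any output alphabet, we can treat this channel directly.

\begin{corollary}
Consider an AWGN channel with fixed noise variance $\sigma^2$, idle input $0$ and active input $\sqrt{P_A}$. Suppose that $N_A\to\infty$, that $\liminf P_A>0$, and that
\[
\log A\le\theta\,\frac{N_AP_A}{2\sigma^2}
\]
for a fixed $\theta\in(0,1)$ and all large $A$. Then there are words of length $N_A$ and sequential decoders with $\Prob(\hat v\ne v)\to0$.
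\end{corollary}
\begin{IEEEproof}
Put $\alpha=P_A/(2\sigma^2)$ and $m=\lceil N^{1/3}\rceil$, and choose $\rho$ and $n$ as in the proof of Theorem~\ref{thm:main}. Let a block pass if its average is at least $\rho\sqrt{P_A}$. The Gaussian tail bound gives
\[
\varepsilon_k\le e^{-(1-\rho)^2k\alpha},\qquad\varphi_k\le e^{-\rho^2k\alpha}.
\]
As $\alpha$ is bounded away from zero, $\varepsilon_m$, $\varepsilon_n$ and $N\varphi_m$ tend to zero. For large $A$ we have $n\ge\rho N$, and so $A\varphi_n\le A^{1-\rho^3/\theta}\to0$. Apply \eqref{eq:bound}.
\end{IEEEproof}

The word has energy at most $N_AP_A$. This recovers the energy scaling of \cite[Corollary~1]{SJR}, read with the margin (M), and it does not require $P_A\to\infty$.

\section{Conclusion}
A run followed by a comb reduces exact frame synchronization to tests between pure signal and pure noise. This gives a short proof of the trade-off of \cite{SJR} under the margin and regularity conditions used in the original argument, neither of which can be omitted. The same error bound applies to a fixed DMC and to the unquantized Gaussian channel.

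\begin{thebibliography}{11}
\bibitem{Massey} J.~L. Massey, ``Optimum frame synchronization,'' \emph{IEEE Trans. Commun.}, vol.~20, no.~2, pp.~115--119, 1972.
\bibitem{SJR} R.~M. Sundaram, D.~Jalihal, and V.~Ramaiyan, ``A general characterization of sync word for asynchronous communication,'' arXiv:1605.05572, 2016.
\bibitem{CTW} V.~Chandar, A.~Tchamkerten, and G.~Wornell, ``Optimal sequential frame synchronization,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3725--3728, 2008.
\bibitem{SJRfading} R.~M. Sundaram, D.~Jalihal, and V.~Ramaiyan, ``Asynchronous communication over a fading channel and additive noise,'' arXiv:1506.04643, 2015.
\bibitem{Polyanskiy} Y.~Polyanskiy, ``Asynchronous communication: Exact synchronization, universality, and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.
\bibitem{LT} L.~Li and A.~Tchamkerten, ``Second order asymptotics for communication under strong asynchronism,'' arXiv:1710.07025, 2017.
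\bibitem{Gilbert} E.~N. Gilbert, ``Synchronization of binary messages,'' \emph{IRE Trans. Inf. Theory}, vol.~6, no.~4, 1960.
\bibitem{Levenshtein} V.~I. Levenshtein, ``One method of constructing quasilinear codes providing synchronization in the presence of errors,'' \emph{Probl. Inf. Transm.}, vol.~7, no.~3, pp.~215--222, 1971.
\bibitem{WW} A.~J. de Lind van Wijngaarden and T.~J. Willink, ``Frame synchronization using distributed sequences,'' \emph{IEEE Trans. Commun.}, vol.~48, no.~12, 2000.
\bibitem{CT} V.~Chandar and A.~Tchamkerten, ``Sampling constrained asynchronous communication: How to sleep efficiently,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
\bibitem{VH} S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.
\end{thebibliography}
\end{document}
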